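# Generalization Rates for Convex Surrogate Losses: Polynomial Exactly When Analytic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate regret bound converts a generalization rate for a surrogate loss into one for a discrete target loss. It does not say which surrogate learns the target fastest. We answer this question, up to the value of an exponent, for kernel methods on the well-specified linear model. Our first result is that the best target rate from $n$ samples, over all kernels, is polynomially equivalent to the surrogate regret of the best polynomial of degree about $\log n$ in the conditional distribution. Our second is that the rate is polynomial in $n$ if and only if the surrogate's optimal report is a real-analytic function of that distribution. For binary classification, this characterization covers every calibrated convex loss of a real score. One singularity rules out a polynomial rate, however mild it is and however far it lies from the decision boundary.

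## 1 Introduction

Discrete prediction problems such as classification and ranking are usually solved indirectly. One minimizes a convex surrogate loss $L$ on the data and then applies a link $\psi$ to obtain a prediction for the target loss $\ell$. The standard justification is a surrogate regret bound,

$$\mathrm{Regret}_\ell(\psi\circ h)\le \zeta(\mathrm{Regret}_L(h))\quad\text{for all hypotheses } h. \tag{1}$$

Frongillo and Waggoner [1] showed that the transfer function $\zeta$ is linear for consistent polyhedral surrogates, and no better than a square root for smooth, locally strongly convex ones. Their motivating question was which surrogate gives the best *overall* rate for the target. They suggested that polyhedral surrogates may be optimal, and asked how the overall rate depends on the smoothness of the surrogate.

Inequality (1) cannot settle this question, because it runs in only one direction. A learner might fit the surrogate poorly and still make the right decisions. One might expect this in particular when the difficulty lies far from the decision boundary.

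We prove a converse to (1) and use it to determine the overall rate. We work in a basic dimension-free model: the conditional label distribution is an affine function of the features, and the feature distribution is arbitrary. The learner minimizes the regularized empirical surrogate loss with a kernel of its choice. Let $\mathrm{Rate}(n)$ be the best worst-case target regret attainable in this way. Let $\mathcal E(k)$ be the smallest worst-case surrogate regret of a report that is a degree-$k$ polynomial in the conditional distribution. Both theorems below use a nondegeneracy condition, Assumption 1.

**Theorem 1 (The overall rate).** *Let $L$ be a convex surrogate with a regret transfer $\zeta(\epsilon)=O(\epsilon^a)$ for some $a>0$. There are $c,C>0$ such that, for all large $n$,*

$$c\Big(\mathcal E(\lceil\log_2 n\rceil)+\tfrac1n\Big)^{C}\ \le\ \mathrm{Rate}(n)\ \le\ C\Big(\mathcal E(\lfloor c\log n\rfloor)+\tfrac1n\Big)^{c}.$$

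The lower bound is the main contribution. It concerns the actual target regret, holds for every kernel, and needs no assumption on $\zeta$.

**Theorem 2 (Polynomial rates).** *For such a surrogate, $\mathrm{Rate}(n)=n^{-\Omega(1)}$ if and only if an optimal surrogate report can be chosen as a real-analytic function of the conditional distribution. For binary classification with the sign link, the equivalence holds for every calibrated convex surrogate, with no further assumption.*

The transfer exponent therefore affects at most the exponents in Theorem 1. The form of the rate is set by the smoothness of the property that the surrogate elicits. Section 5 derives the following examples.

| Surrogate | Transfer | $\mathrm{Rate}(n)$ |
|---|---|---|
| Squared, logistic, exponential | square root | $n^{-\Theta(1)}$ |
| A strongly convex $C^\infty$ loss, for any $s\in(0,1)$ | square root | $\exp(-\Theta(\log^s n))$ |
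| Huber loss of the residual, threshold in $(1,2)$ | square root | $(\log n)^{-\Theta(1)}$ |
| Hinge | linear | $(\log n)^{-\Theta(1)}$ |

The Huber loss in the third row *equals* the squared loss near the decision boundary. No analysis confined to that boundary distinguishes the two, yet their sample complexities differ exponentially.

### 1.1 Literature on regret bounds and overall rates

Surrogate regret bounds go back to Zhang [2] and Bartlett et al. [3]. Mahdavi et al. [4] studied how smoothing the hinge loss trades a faster surrogate rate for a weaker transfer. Since [1], square-root barriers have been proved for further families of losses [5, 6], while Cao et al. [7] and Mohri and Zhong [8] have constructed smooth convex surrogates with linear transfer. These works study $\zeta$ and the upper bounds it implies. Fast rates for the hinge loss are also known under geometric conditions on the feature distribution [9, 10], which we do not impose.

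The closest work concerns agnostic learning of halfspaces. Shalev-Shwartz et al. [11] introduced the kernel and the polynomial approximation argument behind our upper bound. Daniely et al. [12] proved lower bounds against arbitrary kernels. The idea that a kernel predictor of norm $B$ acts, along a hidden direction, like a polynomial of degree $\log B$ is theirs. Their bounds use adversarial label noise and apply to all convex surrogates alike. In our model some surrogates succeed, and the task is to determine exactly which.

Our proof also draws on the observations that high-dimensional kernel matrices acquire an extra diagonal term [13], and that the choice of loss can become immaterial under interpolation [14]. Other tools are credited where they are used.

## 2 Preliminaries

**Targets and surrogates.** We follow the notation of [1]. The label set $\mathcal Y$ and the report set $\mathcal R$ are finite. The target is $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$, and $\gamma(p)$ is the set of reports minimizing $\langle p,\ell(\cdot)\rangle$. Every report is assumed to be uniquely optimal for some $p\in\Delta_{\mathcal Y}$.

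A surrogate $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$ is convex if each coordinate is. Its conditional regret is
$$R_L(u,p)=\langle p,L(u)\rangle-\inf_{u'}\langle p,L(u')\rangle,$$
and $R_\ell(r,p)$ is defined likewise. The regret of a hypothesis is its expected conditional regret. With a link $\psi:\mathbb R^d\to\mathcal R$, the pair $(L,\psi)$ is *calibrated* if $\inf\{R_L(u,p):\psi(u)\notin\gamma(p)\}>0$ for every $p$.

**The linear model.** Let $m=|\mathcal Y|-1$, and let $Z$ be the closed Euclidean unit ball of $\mathbb R^m$. Fix a full-dimensional ellipsoid
$$P=\{p_z=p_0+Vz: z\in Z\}$$
in the relative interior of $\Delta_{\mathcal Y}$, centered at a point with $|\gamma(p_0)|\ge2$. Fix also $W\ge3m$.

The feature space $\mathcal X$ is the unit ball of a separable infinite-dimensional Hilbert space. The model $\mathcal M$ consists of all distributions on $\mathcal X\times\mathcal Y$ such that, for some linear map $A$ with $\|A\|\le W$, almost surely $AX\in Z$ and $Y\mid X\sim p_{AX}$. For binary classification, this says that $\eta(x)=\Pr[Y=1\mid x]$ has the form $\frac12+\langle w,x\rangle$ and lies in a fixed interval $[\frac12-\varrho,\frac12+\varrho]\subset(0,1)$.

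**Kernel learners.** A kernel learner is specified by a positive semidefinite kernel $K$ on $\mathcal X$ with $K(x,x)\le1$, and a parameter $\lambda\ge1/n$. It returns a minimizer $\hat h=b+f$ of

$$\frac1n\sum_{i=1}^n L(b+f(X_i))_{Y_i}+\lambda\|f\|_K^2,\qquad b\in\mathbb R^d,\ f\in\mathcal H_K^d. \tag{2}$$

Ties are broken arbitrarily, and the output is arbitrary if there is no minimizer. Both $K$ and $\lambda$ may depend on $n$, the losses and the model, but not on the sample. The range of $\lambda$ includes all values for which the usual $1/\sqrt{\lambda n}$ generalization bound is informative. We define

$$\mathrm{Rate}(n)=\inf_{\text{learners}}\ \sup_{\mathcal D\in\mathcal M}\mathbb E\,R_\ell(\psi\circ\hat h;\mathcal D),\qquad 
\mathcal E(k)=\inf_{\deg q\le k}\ \sup_{z\in Z}R_L(q(z),p_z),$$

where $q$ ranges over polynomial maps $\mathbb R^m\to\mathbb R^d$. Throughout, $c$ and $C$ denote positive constants that depend only on $L,\psi,\ell,P,W$, and $n$ is large.

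### 2.1 Stable minimizers and pointed links

Let $g(z)$ be the minimum-norm minimizer of $\langle p_z,L(\cdot)\rangle$, and let
$$\omega(z,\theta)=\operatorname{diam}\{u:R_L(u,p_z)\le\theta\}.$$

**Assumption 1.** The surrogate $L$ is convex, $(L,\psi)$ is calibrated, and:

(i) For some $\kappa\in(0,1]$, we have $\int_Z\omega(z,\theta)\,dz\le C\theta^\kappa$ for all $\theta\in(0,1]$.

(ii) For all $u$, we have $\|u\|\le C\max_{r\in\gamma(p_0)}\operatorname{dist}(u,\psi^{-1}(r))$.

Condition (ii) says that the link regions of the tied reports meet only at the origin. It holds whenever $\psi(u)\in\arg\max_r\langle s_r,u\rangle$ and the differences $s_r-s_{r'}$, for $r,r'\in\gamma(p_0)$, span $\mathbb R^d$. When all reports tie at $p_0$, this includes the sign and coordinatewise sign links. It also includes argmax, top-$k$ and sorting links on sum-zero scores. Condition (i) allows the minimizer to jump.

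**Lemma 1.** *A calibrated convex surrogate satisfies (i) in each of these cases:*

*(a) $d=1$ and $|\mathcal Y|=2$;*

*(b) $\sum_yL(\cdot)_y$ is locally strongly convex and has a minimizer;*

*(c) $L$ is polyhedral and has a unique minimizer for almost every $p$.*

We say that $(L,\psi)$ has a *power transfer* with exponent $a\in(0,1]$ if $R_\ell(\psi(u),p)\le CR_L(u,p)^a$ for all $u$ and all $p\in P$.

## 3 Upper Bound: Polynomial Reports

One kernel attains the upper bound for every surrogate. Proofs for this section and the last appear in Appendix A.

**Theorem 3.** *Under Assumption 1, the learner with $K(x,x')=1/(2-\langle x,x'\rangle)$ and $\lambda=n^{-1/2}$ satisfies, for every $\mathcal D\in\mathcal M$,*
$$\mathbb E\min\{R_L(\hat h(X),p_{AX}),1\}\le\mathcal E(\lfloor c\log n\rfloor)+Cn^{-1/4}.$$
*With a power transfer of exponent $a$, it follows that $\mathrm{Rate}(n)\le C(\mathcal E(\lfloor c\log n\rfloor)+n^{-1/4})^a$.*

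As in [11], a bounded polynomial of degree $k$ in $Ax$ has kernel norm $e^{O(k)}$, so $n$ samples can pay for degree $c\log n$.

## 4 Lower Bound

**Theorem 4.** *Under Assumption 1, $\mathrm{Rate}(n)\ge c\,(\mathcal E(\lceil\log_2n\rceil)+1/n)^C$.*

Together, Theorems 3 and 4 give the converse to (1). If any kernel learner has worst-case target regret $\epsilon$ from $n$ samples, then the learner of Theorem 3 has truncated surrogate regret $O(\epsilon^c)$ from $n^C$ samples.

The proof, given in Appendix B, has three parts.

1. On a suitable finite set of inputs, every kernel is close to a power series in $\langle z,z'\rangle$ plus a diagonal term.
2. On suitable distributions over those inputs, surrogate minimization becomes polynomial ridge regression onto $g$. Small target regret forces the fitted value at the origin to be near zero for every weighting of the data in a large family.
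3. A residual anywhere in $Z$ can be used to move the fitted value at the origin. All residuals must therefore be small.

### 4.1 A canonical form for kernels

**Lemma 2.** *Let $K$ be a kernel on $\mathcal X$ with $K(x,x)\le1$. Let $z_1,\dots,z_I\in Z$, with repetitions allowed, and let $\tau>0$. There exist*

- *distinct points $x_1,\dots,x_I\in\mathcal X$ and a linear map $A$ with $\|A\|\le3m$,*
- *numbers $\Lambda\in[0,1]$ and $c_0,c_1,\ldots\ge0$ with $\sum_{j\ge1}4^jc_j\le\Lambda$, and*
- *a function $\sigma:Z\to[\Lambda/3,\Lambda]$,*

*such that for all $i,i'$,*
$$\|Ax_i-z_i\|\le\tau,\qquad\Big|K(x_i,x_{i'})-\sum_{j\ge0}c_j\langle z_i,z_{i'}\rangle^j-\sigma(z_i)\mathbb 1\{i=i'\}\Big|\le\tau.$$

The proof uses Ramsey's theorem and a second-moment form of the principle that spreadable arrays are exchangeable [15, 16]. It may need very high dimension. Suppose instead that $K$ is, on the unit sphere, a power series in $\langle x,x'\rangle$ with nonnegative coefficients, as Gaussian and polynomial kernels are. Then one can take $x_i=(z_i/2,\sqrt{1-\|z_i\|^2/4}\,e_i)$, and the hard distributions live in dimension $O(n)$.

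### 4.2 Reduction to ridge regression

Let $\nu$ be the law of $te$, where $t$ is uniform on $[0,1]$ and $e$ is an independent uniform unit vector in $\mathbb R^m$. Let $\nu_\beta$ be its restriction to $\beta Z$, which has mass $\beta$. Write $\|F\|_\beta=\sup_{\beta Z}\|F\|$.

By the Markov inequality for balls [17], a polynomial $F$ of degree at most $k$ is $(k^2/\beta)\|F\|_\beta$-Lipschitz on $\beta Z$. It is thus at least half its maximum on a set of $\nu_\beta$-measure $c(\beta/k^2)^m$. For $\beta_0\in(0,1]$, put $Q=C_0(k^2/\beta_0)^m$, with $C_0\ge6$ a large constant. Then for all $\beta\in[\beta_0,1]$,

$$\operatorname{Lip}_{\beta Z}(F)\le Q\|F\|_\beta,\qquad\|F\|_\beta\le Q\int\|F\|\,d\nu_\beta. \tag{3}$$

A *radial penalty* of degree $k$ is a quadratic form
$$\Omega(F)=\sum_{j=1}^k\|F_j\|_{(j)}^2/w_j,\qquad w_j\in[0,\infty).$$
Here $F_j$ is the homogeneous part of $F$ of degree $j$, and $\|\cdot\|_{(j)}$ is the norm induced by the kernel $\langle z,z'\rangle^j$. If $w_j=0$, we require $F_j=0$. For vector-valued $F$ we sum over coordinates. Given a measure $\mu\ge\nu_\beta$, define
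$$F_\mu=\arg\min_{\deg F\le k}\int\|F-g\|^2d\mu+\Omega(F).$$

**Lemma 3.** *Let $k=\lceil\log_2n\rceil$ and $0<\theta\le Q^{-3}$. Suppose that $1/n\le\theta^{2m+6}$, and that some kernel learner has expected target regret at most $\theta^{2m+6}$ throughout $\mathcal M$. Then there is one radial penalty of degree $k$ such that*

$$\|F_\mu(0)\|\le CQ^4\Big(\theta+\int\omega(z,\theta)\,d\mu\Big) \tag{4}$$

*for all $\beta\in[\beta_0,1]$ and all measures $\mu\ge\nu_\beta$ on $\beta Z$ of mass at most $2$.*

The idea is to sample most inputs many times. The diagonal term in Lemma 2 lets the learner fit each such input almost optimally, at a quadratic price. The surrogate then matters only through its minimizer $g$.

### 4.3 Residuals reach the decision boundary

A local smoother could satisfy (4) while fitting $g$ badly away from the origin. The next lemma implies that no radial penalty produces such a smoother, whatever its weights.

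**Lemma 4.** *Let $\phi(t)=1+\sum_{j=1}^k\phi_jt^j$ be a real polynomial. Suppose that $\phi_j\int_0^1\phi(t)t^j\,dt<0$ whenever $j\ge1$ and $\phi_j\ne0$. Then*
$$|\phi'(1)|+2k^2|\phi(1)|\ge1/k.$$

Without the sign condition, a bounded polynomial with $\phi(0)=1$ can be exponentially small on all of $[\frac12,1]$. The proof uses the Mellin transform, as in the theory of Müntz polynomials [18]. Its interlacing step was suggested by the theory of reflectionless potentials [19].

We apply Lemma 4 to the influence of a data point on $F_\mu(0)$. It shows that the residual is small at the edge of the ball $\beta Z$. Integrating over $\beta$ bounds the total error.

**Lemma 5.** *If a radial penalty satisfies (4) for all $\beta$ and $\mu$ as in Lemma 3, then for every $0<\delta\le Q^{-6}$,*
$$\int\|F_\nu-g\|^2d\nu\le C\big(\beta_0+Q^3\delta^\kappa+Q^8\theta^\kappa/\delta\big).$$

Theorem 4 follows by taking $\delta$ and $\theta$ to be suitable powers of $\beta_0$.

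## 5 Unpacking the Rate

Proofs for this section appear in Appendix C.

### 5.1 Polynomial rates

**Theorem 5 (Theorem 2 restated).** *Suppose that Assumption 1 holds and that $(L,\psi)$ has a power transfer. The following are equivalent.*

1. *$\mathrm{Rate}(n)=O(n^{-c})$ for some $c>0$.*
2. *$\mathcal E(k)=O(e^{-ck})$ for some $c>0$.*
3. *There is a real-analytic map $u^*$, defined on a neighborhood of $Z$, such that $u^*(z)$ minimizes $\langle p_z,L(\cdot)\rangle$ for every $z\in Z$.*

*For binary classification with the sign link, they are equivalent for every calibrated convex $L:\mathbb R\to\mathbb R_+^2$.*

The squared, logistic and exponential losses have minimizers $2\eta-1$, $\log\frac{\eta}{1-\eta}$ and $\frac12\log\frac{\eta}{1-\eta}$. All three therefore have polynomial rates.

### 5.2 Slower rates

**Huber loss.** Let $L(u)_y=H(u-y)$, where $H(t)=t^2/2$ for $|t|\le t_0$ and $H(t)=t_0|t|-t_0^2/2$ otherwise. Take $1<t_0<2$, a range that contains the customary value $1.345$. For $\eta\ge\frac12$, the minimizer is $2\eta-1$ up to $\eta=t_0/2$ and $1-t_0(1-\eta)/\eta$ beyond it. Its slope jumps from $2$ to $4/t_0$. If this point is interior to $P$, then $\mathrm{Rate}(n)=(\log n)^{-\Theta(1)}$.

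**Polyhedral losses.** Every polyhedral surrogate satisfying Assumption 1 has $\mathrm{Rate}(n)=(\log n)^{-\Theta(1)}$, despite its linear transfer.

**Intermediate rates.** For each $s\in(0,1)$ there is a strongly convex $C^\infty$ binary surrogate with Lipschitz derivative for which $\mathrm{Rate}(n)=\exp(-\Theta(\log^sn))$. Infinite differentiability is thus not enough for a polynomial rate.

## 6 Discussion

For kernel methods on the linear model, a convex surrogate learns the target quickly only if the surrogate problem can itself be learned quickly. The overall rate is then determined by polynomial approximation of the elicited property, over the whole range of conditional distributions.

The result has several limits. The exponents in Theorem 1 do not match, so it does not rank two analytic surrogates against each other. The lower bound is worst-case over dimensions and feature distributions, and its hard distributions are finitely supported. It uses the unpenalized intercept in (2), and it does not cover kernels or regularization parameters selected from the data. Whether an analogous converse holds for feature learning is open. So is the correct characterization for links that ignore some directions of the report space.

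## A Omitted Proofs: Preliminaries and Upper Bound

### A.1 Basic estimates

Let $P^+$ be a compact convex neighborhood of $P$ in the relative interior of the simplex. For $p\in P^+$, the expected loss is within constant factors of $\sum_yL(u)_y$. By Assumption 1(i), one expected loss has a nonempty bounded sublevel set. By convexity, all their sublevel sets are then bounded, uniformly over $p\in P^+$. Hence minimizers exist, and both $g$ and $\omega(\cdot,\theta)$ are bounded for $\theta\le1$.

For $p,p'\in P^+$, we have $p'\le(1+C\|p-p'\|)p$ coordinatewise, and symmetrically. Since $L\ge0$,

$$R_L(u,p')\le CR_L(u,p)+C\|p-p'\|. \tag{5}$$

Convexity on the segment from $g(z)$ to $u$ gives

$$\|u-g(z)\|\le\omega(z,\theta)\big(1+R_L(u,p_z)/\theta\big). \tag{6}$$

Splitting at radius $s$ gives $\int\omega\,d\nu\le Cs+Cs^{1-m}\int_Z\omega\,dz$. After decreasing $\kappa$, we may therefore assume that $\int\omega(z,\theta)\,d\nu\le C\theta^\kappa$. This is the value of $\kappa$ in Lemma 5.

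Finally,

$$\mathcal E(k)\le Ck^{-1/2}. \tag{7}$$

To see this, let $\xi$ be the projection onto $Z$ of a random vector with independent coordinates, where coordinate $l$ is an average of $\lfloor k/m\rfloor$ independent signs of mean $z_l$. Then $q(z)=\mathbb E\,g(\xi)$ is a polynomial of degree at most $k$. Convexity and (5) give $R_L(q(z),p_z)\le C\,\mathbb E\|\xi-z\|\le Ck^{-1/2}$.

### A.2 Proof of Lemma 1

(a) Identify $p$ with $\eta\in(0,1)$, and write $L_\pm$ for the two coordinates of $L$. Calibration excludes a common minimizing sequence for $L_+$ and $L_-$. This has two consequences.

First, $L_++L_-$ is coercive, since otherwise both would be nonincreasing in the same direction. So a minimizer $u(\eta)$ exists for each $\eta$. Second, on bounded sets, the vector of one-sided derivatives $(L_+',L_-')$ has norm at least $c$, since otherwise a limit point would minimize both.

Thus the affine function $\eta\mapsto\eta L_+'(u)+(1-\eta)L_-'(u)$ is never identically zero. If it is nonnegative at two points, it is positive between them. It follows that $u(\eta_2)$ lies between $u(\eta_1)$ and $u(\eta_3)$ whenever $\eta_1<\eta_2<\eta_3$, so $u(\cdot)$ is monotone.

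Quantitatively, if the affine function is nonnegative at $\eta\pm s\in P^+$, then it is at least $cs$ at $\eta$. Integrating in $u$, and arguing symmetrically on the other side, gives

$$R_L(u,\eta)\ge cs\,\operatorname{dist}\big(u,\operatorname{conv}\{u(\eta-s),u(\eta+s)\}\big). \tag{8}$$

Hence $\omega\le|u(\eta+s)-u(\eta-s)|+C\theta/s$. By monotonicity its integral is at most $Cs+C\theta/s$. Take $s=c\sqrt\theta$.

(b) The sum has a unique minimizer and so has bounded sublevel sets. On these sets the expected losses are uniformly strongly convex, which gives $\omega\le C\sqrt\theta$.

(c) By [1], finitely many polytopes cover the simplex, each with a common minimizer $u_*$, and $R_L(u,\cdot)$ is linear on each. In each full-dimensional polytope, fix an interior point $p_*$ with a unique minimizer. The Hoffman bound in [1] gives $R_L(u,p_*)\ge c\|u-u_*\|$. A point $p$ at distance at least $s$ from the polytope's boundary is a mixture of $p_*$, with weight $cs$, and another point of the polytope. Therefore

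$$R_L(u,p)\ge cs\|u-u_*\|. \tag{9}$$

Since $\omega$ is bounded, $\int\omega\le Cs+C\theta/s$, and we conclude as in (a). ∎

### A.3 Proof of Theorem 3

Let $U$ be a closed ball whose interior contains $\{u:R_L(u,p)\le1\}$ for all $p\in P$. For large constants $C_1$ and $C_2$, define
$$\check L(u)_y=\inf_{u'}\big(L(u')_y+C_1\|u-u'\|\big),\qquad\tilde L(u)_y=\min\{\check L(u)_y,C_2\}.$$
Both are Lipschitz minorants of $L$ that equal $L$ on $U$. The loss $\check L$ is convex. Outside $U$, its expected loss therefore exceeds $\min_u\langle p,L(u)\rangle$ by at least $1$, and it grows at least linearly. Since $p$ has coordinates bounded below, for large $C_2$ we obtain

$$\langle p,\tilde L(u)\rangle-\min_{u'}\langle p,L(u')\rangle\ge\min\{R_L(u,p),1\}\qquad(p\in P). \tag{10}$$

Choose $q$ of degree at most $k$ that attains $\mathcal E(k)$ up to $1/n$. It is bounded by $C$ on $Z$, so its coefficients have absolute sum at most $C^{k+1}$. Since $K=\sum_j2^{-j-1}\langle x,x'\rangle^j$, a monomial of degree $j$ in $Ax$ has norm at most $2^{(j+1)/2}W^j$. For $k=\lfloor c\log n\rfloor$ with $c$ small, we get $\lambda\|q\circ A\|_K^2\le Cn^{-1/4}$.

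Except with probability $Ce^{-cn}$, every label occurs at least $cn$ times. On this event, consider any $(b,f)$ whose objective (2) is at most that of $(0,0)$. It has $\|f\|_K\le Cn^{1/4}$, and each label has a sample point with loss at most $C$. Thus $\check L(b)_y\le Cn^{1/4}$ for all $y$, and so $\|b\|\le Cn^{1/4}$. In particular, a minimizer exists and satisfies both bounds.

Maurer's inequality [20] bounds the Rademacher complexity of a Lipschitz loss of a vector-valued class by $\sqrt2$ times the Lipschitz constant times the complexity computed with independent signs in each coordinate. With symmetrization, it shows that the empirical and population $\tilde L$-risks over this class differ by at most $Cn^{1/4}/\sqrt n$ in expected supremum.

Now use $\tilde L\le L$, compare the objective of $\hat h$ with that of $q\circ A$, and apply (10). This gives the first claim. Target regret is bounded, so a power transfer gives $R_\ell\le C\min\{R_L,1\}^a$. Jensen's inequality gives the second claim. ∎

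## B Omitted Proofs: Lower Bound

### B.1 Proof of Lemma 2

Fix a large integer $S$ and orthonormal vectors $e_{s,j}$, for $s\in[S]$ and $j\in\mathbb N$. To a word $\xi\in\mathbb N^S$ associate the unit vector $x_\xi=S^{-1/2}\sum_se_{s,\xi_s}$.

**Passing to a homogeneous kernel.** The product Ramsey theorem [15] states that, for every $J$, any finite coloring of $\binom{\mathbb N}{2}^S$ is constant on some $\prod_s\binom{N_s}{2}$ with all $|N_s|=J+1$. Color an $S$-tuple of pairs by the $K$-Gram matrix of its $2^S$ words, rounded to multiples of $1/J$.

Discard the largest element of each $N_s$. Any two remaining words then lie in a common box of pairs, using the smaller element wherever they agree. So $K(x_\xi,x_{\xi'})$ is determined, up to $1/J$, by the pattern $(\operatorname{sign}(\xi_s-\xi'_s))_s\in\{-1,0,1\}^S$.

Let $J\to\infty$ along a subsequence. We obtain a positive semidefinite kernel $K^*$ on $\mathbb N^S$ that depends only on this pattern. After an order-preserving relabeling of letters, $K$ is within $\tau/2$ of $K^*$ on a copy of $[2m]^S$.

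**Only agreements matter.** Fix a word and a position $s$. Let $v_j$ be the $K^*$-feature vector of that word with letter $j$ at position $s$. These vectors have equal norms, at most $1$, and equal pairwise inner products. Their averages over $\{1,\dots,J\}$ and over $\{J+2,\dots,2J+1\}$ therefore differ in norm by at most $2/\sqrt J$.

Take inner products with any word having letter $J+1$ at position $s$, and let $J\to\infty$. This shows that flipping one sign in the pattern does not change $K^*$. By Möbius inversion,
$$K^*(\xi,\xi')=\sum_{E\subseteq[S]}a_E\,\mathbb 1\{\xi_E=\xi'_E\},\qquad\sum_Ea_E\le1.$$
Evaluate the quadratic form of $K^*$ on the product signed measure with factor $(\delta_1-\delta_2)/\sqrt2$ at positions in $E$, and the uniform measure on $[J]$ elsewhere. The result is $\sum_{E'\supseteq E}a_{E'}J^{-|E'\setminus E|}\ge0$. Letting $J\to\infty$ gives $a_E\ge0$.

**Freezing influential positions.** For $D\subseteq[S]$ and $s\notin D$, put
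$$\Psi(D)=\sum_Ea_E(4/5)^{|E\setminus D|}\in[0,1],\qquad I_s=\sum_{E\ni s}a_E(4/5)^{|E\setminus D|}.$$
Adding $s$ to $D$ increases $\Psi$ by $I_s/4$. A greedy choice thus gives a set with $|D|\le4\sqrt S$ and $I_s\le S^{-1/2}$ for all $s\notin D$. Also $\sum_{s\notin D}I_s\le\max_jj(4/5)^j\le2$.

**Choosing the points.** Name the $2m$ letters $(l,\pm)$, for $l\in[m]$. Draw words $\xi^1,\dots,\xi^I$ independently. On $D$ they share a fixed letter. At each other position, independently, $\xi^i$ has letter $(l,\pm)$ with probability $(1\pm z_{i,l}/2)/(2m)$. Put $x_i=x_{\xi^i}$ and
$$(Ax)_l=2mS^{-1/2}\sum_s\langle x,\,e_{s,(l,+)}-e_{s,(l,-)}\rangle.$$
Then $\|A\|=2\sqrt2\,m\le3m$, and $Ax_i\to z_i$ in probability as $S\to\infty$.

For $i\ne i'$, the two words agree at each position outside $D$ independently, with probability
$$\pi(z_i,z_{i'})=\frac1{2m}+\frac{\langle z_i,z_{i'}\rangle}{8m^2}\le\frac58\le\Big(\frac45\Big)^2.$$
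So $K^*(\xi^i,\xi^{i'})$ has mean $\sum_Ea_E\pi^{|E\setminus D|}$. Terms whose sets are disjoint outside $D$ are independent, so its variance is at most $\sum_{s\notin D}I_s^2\le2S^{-1/2}$.

Expand the mean as $\sum_jc_j\langle z_i,z_{i'}\rangle^j$, and set
$$\Lambda=\sum_{E\not\subseteq D}a_E,\qquad\sigma(z)=\sum_Ea_E\big(1-\pi(z,z)^{|E\setminus D|}\big)\in[3\Lambda/8,\Lambda].$$
The function $\sigma$ accounts exactly for the diagonal of $K^*$. Substituting $4$ for the inner product leaves $\pi\le1$, which gives $\sum_{j\ge1}4^jc_j\le\Lambda$. For large $S$, Chebyshev's inequality and a union bound show that, with positive probability, the points are distinct and all the required estimates hold. ∎

### B.2 Proof of Lemma 3

Put $N=2m+6$. For each $r\in\gamma(p_0)$, choose $v_r$ with $\|v_r\|\le\frac12$ and $\gamma(p_{v_r})=\{r\}$. By linearity, every $r'\ne r$ satisfies

$$R_\ell(r',p_{tv_r})\ge ct\qquad(0\le t\le1). \tag{11}$$

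Choose a measurable rounding $z\mapsto[z]$ of $Z$ onto a set $\mathcal N$ of at most $C\theta^{-m}$ nodes in the open ball, with $\|[z]-z\|\le\theta$ and $\|[z]\|\le\|z\|$. Apply Lemma 2 to a list containing $n$ copies of each node and $2n$ copies of each $\theta v_r$. Call the latter *test points*.

Take $\tau$ sufficiently small in terms of $n$ and this list. Any distribution on the resulting points $x_i$, with labels drawn from $p_{Ax_i}$, belongs to $\mathcal M$.

**Step 1: the regularization must be weak.** Take distinct $r,r'\in\gamma(p_0)$. Put mass $1-\rho$ on a copy $x$ of $[v_r]$ and mass $\rho$ on a copy $x'$ of $[v_{r'}]$. Here $\rho=c_*\lambda/(\Lambda+\lambda)$, for a small constant $c_*$.

With probability at least $\frac12$, the empirical mass of $x'$ is at most $4\rho$, and the empirical label distribution $\hat p$ at $x$ is within $o(1)$ of $p_{v_r}$. Comparing with the constant hypothesis that is optimal for $\hat p$ gives
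$$R_L(\hat h(x),\hat p)+\lambda\|f\|_K^2\le C\rho.$$
The feature vectors of $x$ and $x'$ have squared distance at most $4(\Lambda+\tau)$. Since $\tau\le\lambda$, we get $\|\hat h(x')-\hat h(x)\|^2\le Cc_*$.

For small $c_*$, (5) and calibration at $p_{v_r}$ force $\psi(\hat h(x'))=r$. The expected target regret is then at least $c\rho$. We conclude that $\lambda/\Lambda\le C\theta^N$, and in particular $\Lambda\ge1/n$.

Replacing $(K,\lambda)$ by $(K/\Lambda,\lambda/\Lambda)$ does not change the learner. After this rescaling,
$$1/n\le\lambda\le C\theta^N,\qquad\sum_{j\ge1}4^jc_j\le1,\qquad\tfrac13\le\sigma\le1.$$
By the choice of $\tau$, the error in each kernel entry is at most $n^{-2}$, and the Gram matrix has smallest eigenvalue at least $\frac14$.

Put $M=\theta^4/\lambda$. Then $M\le\theta^4n$ and $|\mathcal N|\le C\theta\sqrt M$. Define $\Omega$ by the weights $w_j=Mc_j$. This choice does not depend on $\beta$ or $\mu$.

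**Step 2: a distribution for $\mu$.** Fix $\beta$ and $\mu$. Write $\mu_t=\mu\{z:[z]=t\}$ and $\Delta=\theta+\int\omega(z,\theta)\,d\mu$.

Select $M_t=\lceil M\sigma(t)\mu_t\rceil$ copies of each node $t$, and call them *heavy*. There are at most $3M$ heavy points. Spread mass $1-\theta^5$ uniformly on the heavy points and mass $\theta^5$ uniformly on the test points. Let $\hat\mu_i$ and $\hat p_i$ be the empirical mass and label distribution at $x_i$, and let $h_i=\hat h(x_i)$.

Each pair of a heavy point and a label has expected count at least $c\theta^{-4}$, and $\theta\le1/\log_2n$. Chernoff and Markov bounds show that some sample satisfies all of the following.

- Every heavy point has $\hat\mu_i\ge c/M$ and $\|\hat p_i-p_{z_i}\|\le C\theta$.
- The test points have total empirical mass at most $10\theta^5$.
- The target regret is at most $10\theta^N$.

Fix such a sample. A minimizer of (2) exists, as in Appendix A.3. At least half the copies of each $\theta v_r$ are unsampled. If none of those linked to $r$, then (11) would give regret at least $c\theta^6>10\theta^N$. So for each $r\in\gamma(p_0)$, some unsampled copy of $\theta v_r$ has $\psi(h_i)=r$.

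**Step 3: heavy points are fitted.** Compare $\hat h$ with the minimum-norm interpolant that takes an optimal report for $\hat p_i$ at each heavy point and the value $0$ at each test point. Its squared norm is at most $CM$. Hence
$$\sum_{i\text{ heavy}}\hat\mu_iR_L(h_i,\hat p_i)+\lambda\|f\|_K^2\le C\lambda M+C\theta^5\le C\theta^4.$$
In particular, $\|f\|_K^2\le CM$.

If $i$ is heavy and $[z]=z_i$, then (5) and (6) give
$$\|h_i-g(z)\|\le C\omega(z,\theta)+CR_L(h_i,\hat p_i)/\theta.$$
Let a bar denote the average over the heavy copies of a node. Since $\mu_t/M_t\le3/M$,

$$\int\|\bar h_{[z]}-g(z)\|\,d\mu\le C\Delta. \tag{12}$$

**Step 4: the polynomial part of the solution.** The optimality conditions for (2) give vectors $\alpha_i$, zero at unsampled points, such that
$$f=\sum_i\alpha_iK(x_i,\cdot),\qquad\sum_i\alpha_i=0,\qquad-2\lambda\alpha_i\in\hat\mu_i\,\partial\langle\hat p_i,L\rangle(h_i).$$
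The eigenvalue bound gives $\sum_i\|\alpha_i\|^2\le CM$. By Cauchy–Schwarz, $\sum_i\|\alpha_i\|\le Cn$ and $\sum_{i\text{ heavy}}\|\alpha_i\|\le CM$. Define
$$F(z)=b+\sum_i\alpha_i\sum_{j=1}^kc_j\langle z_i,z\rangle^j.$$
The constant term of the kernel cancels because $\sum_i\alpha_i=0$. The omitted tail is at most $4^{-k}\le n^{-2}$. Therefore

$$h_i=F(z_i)+\sigma(z_i)\alpha_i+\varepsilon_i,\qquad\|\varepsilon_i\|\le C/n\le C\theta. \tag{13}$$

Averaging (13) and using (12) yields $\int\|F([z])\|\,d\mu\le C$. By (3), $\|F\|_\beta\le CQ+Q^2\theta\|F\|_\beta$. So $\|F\|_\beta\le CQ$, and $F$ is $CQ^2$-Lipschitz on $\beta Z$.

Apply (13) to the unsampled test points found in Step 2. It shows that $F(0)$ is within $CQ^2\theta$ of $\psi^{-1}(r)$ for every $r\in\gamma(p_0)$. Assumption 1(ii) gives

$$\|F(0)\|\le CQ^2\theta. \tag{14}$$

**Step 5: test points have little influence.** Let $i$ be a sampled test point. By (14) and the Lipschitz bound, $F(z_i)+\varepsilon_i$ has norm at most $C$. So $\langle\hat p_i,L\rangle$ has a subgradient $s_i$ there with $\|s_i\|\le C$. Monotonicity of subgradients and (13) give
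$$\langle-2\lambda\alpha_i/\hat\mu_i-s_i,\ \alpha_i\rangle\ge0.$$
Hence $\|\alpha_i\|\le C\hat\mu_i/\lambda$, and

$$\frac1M\sum_{i\text{ test}}\|\alpha_i\|\le\frac{C\theta^5}{\lambda M}=C\theta. \tag{15}$$

**Step 6: the normal equations.** Write $\Omega(\cdot,\cdot)$ for the bilinear form of $\Omega$, and let $q$ be a scalar polynomial with $\Omega(q)<\infty$. The reproducing property and $\sum_i\alpha_i=0$ give, coordinatewise,
$$\Omega(F,q)=\frac1M\sum_i\alpha_iq(z_i).$$
By (15), the test points contribute $O(\theta\|q\|_\beta)$. Node $t$ contributes $(M_t/M)\bar\alpha_tq(t)$. Replacing $M_t/M$ by $\sigma(t)\mu_t$ changes the sum by at most $C|\mathcal N|M^{-1/2}\|q\|_\beta\le C\theta\|q\|_\beta$. Using (13), and then (12) and (3), we obtain
$$\begin{aligned}\Omega(F,q)&=\int\big(\bar h_{[z]}-F([z])\big)q([z])\,d\mu+O(\theta\|q\|_\beta)\\&=\int(g-F)\,q\,d\mu+O(Q^2\Delta\|q\|_\beta).\end{aligned}$$
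The polynomial $F_\mu$ satisfies the same equation with no error. Subtract the two, and let $q$ be a coordinate of $F-F_\mu$. By (3),
$$Q^{-2}\|q\|_\beta^2\le\int q^2d\mu+\Omega(q)\le CQ^2\Delta\|q\|_\beta.$$
Thus $\|F-F_\mu\|_\beta\le CQ^4\Delta$. With (14), this proves (4). ∎

### B.3 Proof of Lemma 4

Let $0=j_0<j_1<\dots<j_l$ be the exponents with nonzero coefficients, and put $\phi_0=1$. The case $l=0$ is immediate. Otherwise let $b_i=j_i+\frac12$, and define
$$\Phi(s)=\sum_{i=0}^l\frac{\phi_{j_i}}{s+b_i},\qquad\text{so that}\qquad\Phi(b_i)=\int_0^1\phi(t)t^{j_i}\,dt.$$
For $i\ge1$, the function $\Phi(s)\Phi(-s)$ has a simple pole at $b_i$, with residue $-\phi_{j_i}\Phi(b_i)>0$. It therefore runs from $+\infty$ to $-\infty$ on each interval $(b_i,b_{i+1})$ with $1\le i<l$. So $\Phi$ has real zeros $s_1,\dots,s_{l-1}$ with $b_i<|s_i|<b_{i+1}$.

The numerator of $\Phi$ has degree at most $l$. In the variable $w=s+\frac12$, we can thus write

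$$\sum_{i=0}^l\frac{\phi_{j_i}}{w+j_i}=\frac{(B_1w+B_0)\prod_{i=1}^{l-1}(w-s_i-\frac12)}{w\prod_{i=1}^l(w+j_i)}. \tag{16}$$

The residue at $w=0$ is $1$, and $|s_i+\frac12|\le j_{i+1}+1$. Hence
$$|B_0|\ge j_1\prod_{i=2}^l\frac{j_i}{j_i+1}\ge\prod_{j=2}^k\frac j{j+1}=\frac2{k+1}\ge\frac1k.$$
At infinity, the left side of (16) is $\phi(1)/w-\phi'(1)/w^2+O(w^{-3})$. Comparing coefficients gives $B_1=\phi(1)$ and $B_0=\Sigma\,\phi(1)-\phi'(1)$, where
$$\Sigma=\sum_{i=1}^{l-1}\Big(s_i+\frac12\Big)+\sum_{i=1}^lj_i.$$
Since $|\Sigma|\le2k^2$, the claim follows. ∎

### B.4 Proof of Lemma 5

Fix $\beta\in[\beta_0,1]$, and write $D_\beta=g-F_{\nu_\beta}$ for the residual. Comparison with the zero polynomial and (3) show that $F_{\nu_\beta}$ is bounded by $CQ$ and is $CQ^2$-Lipschitz on $\beta Z$.

**Adding one point.** Let $G$ be the reproducing kernel of the scalar polynomials with $\Omega<\infty$, under the squared norm $\int q^2d\nu_\beta+\Omega(q)$. By (3), $|G|\le Q^2$ on $\beta Z\times\beta Z$. Testing with the constant $1$ gives $G(0,0)\ge1$.

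For $z\in\beta Z$, let $\mu$ be $\nu_\beta$ plus a unit mass at $z$. The rank-one update formula is
$$F_\mu=F_{\nu_\beta}+\frac{G(\cdot,z)}{1+G(z,z)}D_\beta(z).$$
Evaluating at $0$ and applying (4) to both measures gives

$$|G(0,z)|\,\|D_\beta(z)\|\le CQ^6\big(\theta^\kappa+\omega(z,\theta)\big). \tag{17}$$

**Influence at the edge.** The norm is invariant under orthogonal maps. Therefore $H=G(0,\cdot)/G(0,0)$ has the form $H(z)=\phi(\|z\|/\beta)$, where $\phi$ is an even polynomial with $\phi(0)=1$.

Each homogeneous part $H_j$ with $j\ge1$ belongs to the space and vanishes at $0$, so it is orthogonal to $H$. When $\phi_j\ne0$, this reads
$$\beta\,\phi_j\int_0^1\phi(t)t^j\,dt=-\Omega(H_j)<0.$$
Thus Lemma 4 applies.

Let $\chi=\max\{|\phi(1)|,|\phi(1-\delta)|\}$. Markov's inequality gives $|\phi''|\le k^4Q^2\le Q^4$ on $[-1,1]$, so $|\phi'(1)|\le2\chi/\delta+\delta Q^4$. Lemma 4 and $\delta\le Q^{-6}$ now give $\chi\ge\delta/(6k)\ge\delta/Q$.

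Let $\|z\|=\beta$ and $z'=(1-\delta)z$. We have shown that $|G(0,\cdot)|\ge\delta/Q$ at one of these two points. By (5) and (6), $\|g(z)-g(z')\|\le C\omega(z,\delta)$. So (17) implies

$$\|D_\beta(z)\|\le\frac{CQ^7}{\delta}\big(\theta^\kappa+\omega(z,\theta)+\omega(z',\theta)\big)+CQ^2\delta+C\omega(z,\delta). \tag{18}$$

**Integrating over radii.** Let $\mathcal V(\beta)=\min_F\int\|F-g\|^2d\nu_\beta+\Omega(F)$. Comparison with zero gives $\mathcal V(\beta_0)\le C\beta_0$. For $\beta<\beta'$, comparison with $F_{\nu_\beta}$ gives
$$\mathcal V(\beta')-\mathcal V(\beta)\le\int_{\beta<\|z\|\le\beta'}\|D_\beta(z)\|^2d\nu.$$
The coefficients of $F_{\nu_\beta}$ are continuous in $\beta$. Summing over finer and finer partitions of $[\beta_0,1]$ therefore yields
$$\mathcal V(1)\le C\beta_0+\int_{\|z\|\ge\beta_0}\big\|D_{\|z\|}(z)\big\|^2d\nu.$$
Bound one factor of the square by $CQ$ and the other by (18). The image of $\nu$ under $z\mapsto(1-\delta)z$ is at most $2\nu$. The bound on $\int\omega\,d\nu$ from Appendix A.1 now gives the claim. ∎

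### B.5 Proof of Theorem 4

Fix a learner, and let $T$ be its worst-case expected target regret. Consider one input with label distribution $p_{tv_r}$ or $p_{tv_{r'}}$, where $t=c/\sqrt n$. The two sample distributions have Kullback–Leibler divergence at most $Cnt^2$. Pinsker's inequality and (11) give $T\ge c/\sqrt n\ge1/n$. It remains to show that $\mathcal E(k)\le CT^c$ for $k=\lceil\log_2n\rceil$.

Whenever $\beta_0\le1/k$, we have $Q\le\beta_0^{-4m}$. We can thus choose constants $N_1$, and then $N_2$, so that $\delta=\beta_0^{N_1}$ and $\theta=\beta_0^{N_2}$ satisfy
$$\delta\le Q^{-6},\qquad\theta\le Q^{-3},\qquad Q^3\delta^\kappa+Q^8\theta^\kappa/\delta\le2\beta_0.$$
Define $\beta_0$ by $\theta^{2m+6}=T$, and put $s=\beta_0^{1/(m+2)}$. Thus $s$ is a fixed positive power of $T$. If $s>k^{-8m}$, then (7) gives $\mathcal E(k)\le Cs^{1/(16m)}$, and we are done.

Otherwise $\beta_0\le1/k$. Lemmas 3 and 5 provide a polynomial $F$ of degree at most $k$ with $\int\|F-g\|^2d\nu\le Cs^{m+2}$. By (3), applied with radius $1$, this polynomial is $Ck^{4m}$-Lipschitz on $Z$.

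For any $z\in Z$, the ball of radius $s$ around $z$ has $\nu$-measure at least $cs^m$. It thus contains some $z'\in Z$ with $\|F(z')-g(z')\|\le Cs$. Then
$$\|F(z)-g(z')\|\le Ck^{4m}s\le C\sqrt s.$$
Local Lipschitz continuity of $L$ and (5) give $R_L(F(z),p_z)\le C\sqrt s$. Hence $\mathcal E(k)\le C\sqrt s$. ∎

## C Omitted Proofs: Unpacking the Rate

### C.1 Proof of Theorem 5

We use the Bernstein–Walsh–Siciak theorem [21] for the ball. It states that a continuous function on $Z$ extends analytically to a neighborhood if and only if its uniform distance from the polynomials of degree $k$ is $O(e^{-ck})$ for some $c>0$.

Statement 1 implies statement 2 by Theorem 4 with $n=2^k$. The converse follows from Theorem 3. Statement 3 implies statement 2 by polynomial approximation of $u^*$ and local Lipschitz continuity of $L$.

Now assume statement 2. Choose $q_k$ of degree at most $k$ with $R_L(q_k(z),p_z)\le Ce^{-ck}$ on $Z$. Then
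$$\|q_{k+1}(z)-q_k(z)\|\le\omega(z,Ce^{-ck}).$$
Integrating and applying (3) gives $\sup_Z\|q_{k+1}-q_k\|\le Ck^{2m}e^{-c\kappa k}$. So $q_k$ converges uniformly at a geometric rate. Its limit is analytic and has zero regret, which proves statement 3.

For binary classification with the sign link, Assumption 1 holds by Lemma 1(a). A power transfer was used only to deduce statement 1, so it suffices to derive one from statement 3.

Calibration forces $u^*(\eta)>0$ for $\eta>\frac12$. By analyticity, $u^*(\frac12+t)\ge ct^j$ for some $j$ and all $t\in(0,\varrho]$. The minimizer is monotone, so (8) with $s=ct$ gives $R_L(u,\frac12+t)\ge ct^{j+1}$ for every $u\le0$. The target regret there is at most $2t$. The case $\eta<\frac12$ is symmetric, so there is a power transfer with exponent $1/(j+1)$. ∎

### C.2 The examples

By Theorem 1 and (7), the rate is $(\log n)^{-\Theta(1)}$ whenever a power transfer holds and $\mathcal E(k)\ge ck^{-C}$. Below, $q$ is a polynomial nearly attaining $\mathcal E(k)$, so it is bounded by $C$.

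**Huber loss.** The expected losses are uniformly strongly convex on $[-1,1]$, and their minimizers lie in a compact subset of $(-1,1)$. So
$$R_L(u,p_z)\ge c\min\{|u-g(z)|^2,1\},$$
which also gives a square-root transfer. At the kink, the second difference of $g$ with small step $t$ has size at least $ct$. By Markov's inequality, that of $q$ is at most $Ck^4t^2$. Taking $t=ck^{-4}$ gives $\sup|q-g|\ge ck^{-4}$, and hence $\mathcal E(k)\ge ck^{-8}$.

**Polyhedral losses.** Assumption 1(i) makes the minimizer unique for almost every $p\in P$, so (9) holds in each full-dimensional polytope that meets the interior of $P$. By calibration, two such polytopes with different minimizers $u_*\ne u_*'$ share a piece of a facet inside $P$.

Compare $q$ at two points at distance $s$ on either side of that piece. By (9) and Markov's inequality,
$$\|u_*-u_*'\|\le C\mathcal E(k)/s+Ck^2s.$$
Taking $s=ck^{-2}$ gives $\mathcal E(k)\ge ck^{-2}$. The transfer is linear by [1].

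**Intermediate rates.** Write $\eta=\frac12+\varrho z$, and let $\mathsf T_j$ be the Chebyshev polynomials. For a small constant $c>0$, put
$$g(z)=z+c\sum_{j\text{ odd}}e^{-j^s}\mathsf T_j(z)\qquad(|z|\le1).$$
This function extends to an odd $C^\infty$ function on $\mathbb R$ with $\frac12\le g'\le2$. Define
$$L(u)_y=2\varrho\int_0^ug^{-1}(t)\,dt-uy+C,$$
with $C$ large enough that $L\ge0$.

This loss is $C^\infty$ and strongly convex, with Lipschitz derivative. Its minimizer at $p_z$ is $g(z)$, and $R_L(u,p_z)\asymp(u-g(z))^2$. It is therefore calibrated, with a square-root transfer.

The uniform distance from $g$ to the polynomials of degree $k$ is at most the sum of its Chebyshev coefficients beyond $k$, and at least half of any one of them. Hence $\mathcal E(k)=\exp(-\Theta(k^s))$, and Theorem 1 gives the stated rate. ∎
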